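# INFIMA OF RANDOM CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be a proper, lower semicontinuous, convex function on a separable Banach space, and assume that $g$ is bounded below. Let $F_n$ be the sample averages of a nonnegative, continuous, convex random function with finite expectation $F$. We prove that $\inf(F_n+g)\to\inf(F+g)$ almost surely, for every such random function, if and only if no sublevel set of $g$ contains a sequence dominating the unit vector basis of $\ell_1$. The corresponding strong law in Beer's affine topology holds if and only if the conjugate of $g$ has open domain and the sublevel sets of $g$ are Asplund sets. We also characterize the coercive $g$ for which approximate minimizers of the sampled problems are always consistent.

## 1. Introduction

A basic way to minimize $F+g$, where $F(x)=\int f(\xi,x)\,dP(\xi)$ and $g$ is a fixed constraint or penalty, is to replace $F$ by a sample average
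$$F_n(x)=\frac1n\sum_{i=1}^n f(\xi_i,x).$$
The usual justification is a strong law of large numbers for epigraphs. King and Wets [8] proved such a law for convex functions, Artstein and Wets [2] for lower semicontinuous functions, and Korf and Wets [9] for ergodic samples. These laws give $\limsup_n\inf(F_n+g)\le\inf(F+g)$. The opposite inequality is then drawn from norm or weak compactness.

Some hypothesis is needed. On $\ell_2$, let
$$f(\xi,x)=\Big(1+\sum_k2^{-k}\xi(k)x(k)\Big)^+,$$
where the $\xi(k)$ are independent random signs. Then $F\ge1$, and for independent samples $F_n\to F$ uniformly on bounded sets almost surely. Yet for each $n$ there is almost surely a $k$ with $\xi_1(k)=\dots=\xi_n(k)=-1$, so that $\inf F_n=0$.

Beer [3] identified the convergence that is appropriate to infima. His *affine topology* is the weakest topology on the proper, lower semicontinuous, convex functions for which both the infimum and the addition of each continuous convex function are continuous. It is natural to ask when sampling produces convergence of this strength.

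We answer this question for each individual $g$, together with the corresponding questions for values and for minimizers. Let $X$ be a separable Banach space, and let $g$ be proper, lower semicontinuous, convex, and bounded below. Let $f$ range over the nonnegative, continuous, convex random functions with finite expectation.

**(A)** We have $\inf(F_n+g)\to\inf(F+g)$ almost surely for every $f$ if and only if no sublevel set of $g$ contains a sequence, bounded or not, that dominates the unit vector basis of $\ell_1$ (Theorem 3.3).

**(B)** We have $F_n+g\to F+g$ almost surely in the affine topology for every $f$ if and only if $g^*$ has open domain and the sublevel sets of $g$ are Asplund sets (Theorem 4.2).

**(C)** Suppose that $g$ is coercive. Approximate minimizers of $F_n+g$ almost surely form minimizing sequences for $F+g$, for every $f$, if and only if each bounded minimizing sequence of each linear perturbation of $g$ has a norm convergent subsequence (Theorem 5.2).

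For $g=\|\cdot\|^2$, these conditions say respectively that $X$ contains no copy of $\ell_1$, that the dual of $X$ is separable, and that $X$ is reflexive with a Kadec–Klee norm.

For coercive $g$ on a reflexive space, the convergence in (A) is a familiar consequence of Mosco convergence. For bounded random linear functionals on a bounded set, the role of $\ell_1$ is known from the Glivenko–Cantelli theory of Talagrand [17] and van Handel [6]. That theory does not apply to $f$ itself, since $F_n$ need not converge uniformly even on the Hilbert ball [14]. Guigues, Juditsky and Nemirovski [5] observed that linearizing $f$ at a minimizer controls the optimal value, and Carmon, Livni and Yehudayoff [4] used a truncated linearization. Both papers concern compact sets in finite dimensions. We borrow their idea, but apply it to a solution of the dual problem. This removes the need for a minimizer, a bounded feasible set, or an integrable Lipschitz constant.

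The necessity in (B) starts from a construction of Stegall [15]. It contrasts with Terán's strong law for Minkowski sums of random sets [18], which holds in the slice topology in every separable Banach space. As for (C), strongly convex penalties and penalties of Kadec–Klee type are known to stabilize sampled problems [11, 14]. We know of no earlier necessary and sufficient condition for any of the three properties.

## 2. Preliminaries

Throughout, $X$ is a separable real Banach space with dual $X'$. The unit ball $B'$ of $X'$ carries the weak* topology, in which it is compact and metrizable. We write $\Gamma(X)$ for the proper, lower semicontinuous, convex functions on $X$, and $I(\cdot,C)$ for the function equal to $0$ on $C$ and to $\infty$ elsewhere. The conjugate of $g$ is $g^*(y)=-\inf(g-y)$, $y\in X'$. We call $g$ *coercive* if its sublevel sets $\{g\le\lambda\}$ are bounded.

We shall often use the *sandwich theorem*: if $h$ is a continuous real convex function, $g$ is proper and convex, and $v=\inf(h+g)$ is finite, then $v-g\le a\le h$ for some continuous affine function $a$.

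**Definition.** A *convex integrand* on a probability space $(\Xi,\mathscr A,P)$ is a function $f:\Xi\times X\to[0,\infty)$, measurable in $\xi$ and continuous and convex in $x$, such that $F(x)=\int f(\cdot,x)\,dP$ is finite for every $x$. We call $f$ *Lipschitz* if the functions $f(\xi,\cdot)$ have a common Lipschitz constant.

By Fatou's lemma $F$ is lower semicontinuous. Being finite and convex on a Banach space, it is continuous.

A *sample* is a stationary ergodic sequence $\langle\xi_i\rangle$ of random elements of $\Xi$ with law $P$. Independent samples are a special case. Given $g\in\Gamma(X)$, bounded below, we put
$$v=\inf(F+g),\qquad v_n=\inf(F_n+g).$$
Choose a countable set $Z\subset\operatorname{dom}g$ such that $\{(z,g(z)):z\in Z\}$ is dense in the graph of $g$. Both infima may be taken over $Z$, so $v_n$ is measurable.

By [3, Lemma 2.2], a sequence $\langle h_n\rangle$ in $\Gamma(X)$ converges to $h$ in the affine topology $\tau_A$ exactly when

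(i) $\limsup_n\inf_W h_n\le\inf_W h$ for each open $W\subset X$;

(ii) $\liminf_n\inf(h_n-y)\ge\inf(h-y)$ for each $y\in X'$.

For $h_n=F_n+g$ and $h=F+g$, condition (i) always holds almost surely, by the ergodic theorem at the points of $Z$. In particular, $\limsup v_n\le v$ almost surely.

**Definition.** A sequence $\langle x_k\rangle$ *dominates* $\ell_1$ if there is $\delta>0$ such that $\|\sum a_kx_k\|\ge\delta\sum|a_k|$ for all finitely supported scalar sequences $\langle a_k\rangle$. A set is *$\ell_1$-free* if it contains no such sequence.

**Lemma 2.1.** *A subset $C$ of a Banach space is $\ell_1$-free if and only if each sequence in $C$ has a subsequence along which every continuous linear functional converges in $[-\infty,\infty]$.*

*Proof.* If $\langle x_k\rangle$ dominates $\ell_1$, then for any subsequence the Hahn–Banach theorem gives a functional whose values along it are alternately $1$ and $-1$.

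For the converse we use Rosenthal's dichotomy [13]. It says that if a uniformly bounded sequence of real functions on a set has no pointwise convergent subsequence, then there are $\alpha<\beta$ and a subsequence $\langle u_k\rangle$ with the following property: for all disjoint finite sets $I,J$ of indices, some point satisfies $u_k<\alpha$ for $k\in I$ and $u_k>\beta$ for $k\in J$.

Suppose that $\langle x_k\rangle$ has no subsequence of the stated kind. Apply the dichotomy to the functions $y\to\arctan\langle y,x_k\rangle$ on the dual ball, and pass to the resulting subsequence. Given $\langle a_k\rangle$, we can choose $y,y'$ in the dual ball so that $a_k\langle y-y',x_k\rangle\ge(\tan\beta-\tan\alpha)|a_k|$ for every $k$. Summing shows that $\langle x_k\rangle$ dominates $\ell_1$. $\square$

Finite dimensional subspaces and weakly compact sets are $\ell_1$-free, and by the lemma so is the sum of one of each. There are less obvious examples.

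**Example.** In $\ell_2$, consider the closed convex set
$$C=\Big\{x:\sum_{i>j}x(i)^2\le x(j)\text{ for all }j\Big\}.$$
Each sequence in $C$ has a subsequence whose coordinates converge in $[0,\infty]$. If one limit is finite, the subsequence lies in the sum of a finite dimensional subspace and a ball. Otherwise each $y\ne0$ tends to $\pm\infty$ along it, according to the sign of its first nonzero coordinate. Thus $C$ is $\ell_1$-free. The second case does occur, so no nonzero functional is bounded on $C$.

We also need part of van Handel's theorem [6, Theorem 1.3].

**Theorem.** *Let $\mathscr U$ be a uniformly bounded family of Borel functions on a Polish space, separable in the topology of pointwise convergence. Suppose that $\mathscr U$ is totally bounded in $L^1(\mu)$ for every Borel probability measure $\mu$. Then for every such $\mu$ and every $\varepsilon>0$, the family $\mathscr U$ is covered by finitely many sets $\{u:b\le u\le b'\text{ everywhere}\}$, where $b,b'$ are Borel functions with $\int(b'-b)\,d\mu\le\varepsilon$.*

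## 3. The value functional and the strong law

We first replace $f$ by a random affine minorant without lowering the optimal value. The lemma is a form of Strassen's disintegration theorem [16]. We include a proof because only pointwise integrability is assumed.

**Lemma 3.1.** *Let $f$ be a convex integrand, and let $g\in\Gamma(X)$ be bounded below. There exist a weak\* measurable map $y:\Xi\to X'$ and an integrable function $c$ such that $Tx=\langle y(\cdot),x\rangle$ defines a bounded operator $T:X\to L^1(P)$, and such that $\ell(\xi,x)=\langle y(\xi),x\rangle-c(\xi)$ satisfies*
$$\ell\le f\ \text{ on }\Xi\times X,\qquad \int\ell(\cdot,x)\,dP+g(x)\ge v\quad(x\in X).$$

*Proof.* Choose a continuous affine $a$ with $v-g\le a\le F$. On the space of measurable simple functions $u:\Xi\to X$, the functional $J(u)=\int f(\xi,u(\xi))\,dP$ is finite and convex. By the Hahn–Banach theorem, $a-a(0)$ extends from the constant functions to a linear functional $\Lambda\le J-a(0)$.

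For $x\in X$, $A\in\mathscr A$ and $\lambda>0$, we have
$$\pm\lambda\Lambda(x1_A)\le\int_Af(\cdot,\pm\lambda x)\,dP+F(0)-a(0).$$
Since $\lambda$ is arbitrary, the additive set function $A\to\Lambda(x1_A)$ tends to zero with $P(A)$. It is therefore a signed measure with a density $y_x\in L^1(P)$.

Let $X_0$ be a countable dense rational subspace of $X$. Off a null set, $x\to y_x(\xi)$ is rationally linear on $X_0$. There we put
$$c(\xi)=\sup_{x\in X_0}\big(y_x(\xi)-f(\xi,x)\big)\ge-f(\xi,0).$$
The maximum over a finite subset of $X_0$ has integral $\Lambda(u)-J(u)\le-a(0)$, where the simple function $u$ selects a maximizer. By monotone convergence, $c$ is integrable and $\int c\,dP\le-a(0)$.

Where $c(\xi)$ is finite, $x\to y_x(\xi)$ is bounded above near the origin of $X_0$. It therefore extends to some $y(\xi)\in X'$, and $\ell(\xi,\cdot)\le f(\xi,\cdot)$ by continuity. On the exceptional null set, put $y=0$ and $c=0$.

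Since $|Tx|\le|c|+f(\cdot,x)+f(\cdot,-x)$, the operator $T$ maps into $L^1(P)$. It is bounded by the closed graph theorem. Finally, $\int\ell(\cdot,x)\,dP\ge a(x)$ holds on $X_0$, and hence on $X$. $\square$

Because $f$ is nonnegative, $\ell^+\le f$. Thus the lower semicontinuous convex function
$$\Phi(x)=\int\ell^+(\cdot,x)\,dP+g(x)$$
satisfies $v\le\Phi\le F+g$. The next lemma shows that finitely many bounded statistics certify a lower bound valid on all of $X$.

**Lemma 3.2.** *In the setting of Lemma 3.1, suppose that the sublevel sets of $g$ are $\ell_1$-free, and let $0<\varepsilon<1/5$. There are bounded measurable functions $b_0,\dots,b_m$ on $\Xi$ such that each probability measure $Q$ with $\max_j|\int b_j\,dQ-\int b_j\,dP|\le\varepsilon$ satisfies*
$$\int f(\cdot,x)\,dQ+g(x)\ge\min\{\Phi(x),v+1\}-3\varepsilon\qquad(x\in X).$$

*Proof.* We may assume that $g\ge0$. The set $D=\{\Phi\le v+1\}$ lies in $\{g\le v+1\}$, so it is $\ell_1$-free. For $x\in D$,
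$$\int\ell^+(\cdot,x)\,dP\le v+1,\qquad\int\ell(\cdot,x)\,dP\ge v-g(x)\ge-1.$$
Hence $T(D)$ is bounded in $L^1(P)$, although $D$ may be unbounded. Since $T$ is bounded, $T(D)$ is also $\ell_1$-free. By Lemma 2.1, each sequence in $T(D)$ has a weakly Cauchy subsequence. Weak sequential completeness of $L^1(P)$ and the Dunford–Pettis theorem now show that $T(D)$ is uniformly integrable.

We may therefore choose $k$ so large that, with $S=\{\|y\|\le k,\ |c|\le k\}$,
$$\int_S\min\{\ell^+(\cdot,x),k\}\,dP\ge\int\ell^+(\cdot,x)\,dP-\varepsilon\qquad(x\in D).\tag{1}$$
On the compact metrizable space $K=kB'\times[-k,k]$, consider the continuous functions
$$u_x(w,\gamma)=\min\{(\langle w,x\rangle-\gamma)^+,k\}\qquad(x\in D).$$
This family is separable in the uniform norm. By Lemma 2.1, each sequence in it has a pointwise convergent subsequence. It is thus totally bounded in every $L^1(\mu)$.

Define the measurable map $\pi:\Xi\to K$ to be $(y,c)$ on $S$ and $(0,0)$ elsewhere. Apply van Handel's theorem to the law of $\pi$, truncate the lower functions $b$ to $[0,k]$, and compose them with $\pi$. In view of (1), we obtain bounded functions $b_1,\dots,b_m$ such that for each $x\in D$ some $j$ satisfies
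$$b_j\le1_S\,\ell^+(\cdot,x),\qquad\int b_j\,dP\ge\int\ell^+(\cdot,x)\,dP-2\varepsilon.\tag{2}$$
Choose $x_0$ with $\Phi(x_0)<v+\varepsilon$, and let $b_0=1_S\,\ell^+(\cdot,x_0)$.

Let $Q$ be as in the statement. It suffices to prove the asserted lower bound for the convex function
$$\Psi(x)=\int_S\ell^+(\cdot,x)\,dQ+g(x).$$
By (2), $\Psi\ge\Phi-3\varepsilon$ on $D$. By the choice of $b_0$, $\Psi(x_0)<v+2\varepsilon$.

Now let $x\in\operatorname{dom}g\setminus D$. On the segment $[x_0,x]$ the function $\Phi$ is finite, convex and lower semicontinuous, and hence continuous. So $\Phi(z)=v+1$ at some interior point $z$ of the segment. Then $\Psi(z)\ge v+1-3\varepsilon>\Psi(x_0)$, and convexity gives $\Psi(x)\ge\Psi(z)\ge v+1-3\varepsilon$. $\square$

**Theorem 3.3.** *Let $X$ be a separable Banach space, and let $g\in\Gamma(X)$ be bounded below. The following are equivalent:*

(a) *the sublevel sets of $g$ are $\ell_1$-free;*

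(b) *for each convex integrand and each sample, $\inf(F_n+g)\to\inf(F+g)$ almost surely;*

(c) *for each Lipschitz convex integrand and each independent sample, $\inf(F_n+g)\to\inf(F+g)$ in probability.*

*Proof.* (a) $\Rightarrow$ (b). Fix $\varepsilon$. By the ergodic theorem, the empirical measures almost surely satisfy the hypothesis of Lemma 3.2 for all large $n$. Letting $\varepsilon$ run through a null sequence, we find that almost surely there are numbers $\varepsilon_n\to0$ with
$$F_n+g\ge\min\{\Phi,v+1\}-\varepsilon_n\quad\text{on }X.\tag{3}$$
Thus $\liminf v_n\ge v$. The inequality $\limsup v_n\le v$ was noted in §2.

(b) $\Rightarrow$ (c) is immediate.

(c) $\Rightarrow$ (a). Suppose that $g(x_k)\le\lambda$ for all $k$, and that $\langle x_k\rangle$ dominates $\ell_1$ with constant $\delta$. Give $\Xi=\{-1,1\}^{\mathbb N}$ the fair product measure, and set
$$p(\xi,x)=\inf\Big\{\sum a_k\xi(k)+\delta^{-1}\Big\|x-\sum a_kx_k\Big\|\Big\},$$
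where the infimum is over finitely supported real sequences. Rational sequences give the same infimum, so $p$ is measurable in $\xi$. Domination gives $p(\xi,x)\ge-\|x\|/\delta$, so $p(\xi,\cdot)$ is finite, convex and $\delta^{-1}$-Lipschitz. Domination and the triangle inequality also give $p(\xi,x)+p(-\xi,x)\ge0$, whence $\int p(\cdot,x)\,dP\ge0$.

For $M>0$, the integrand $f=M(1+p)^+$ therefore has $v\ge M+\inf g$. On the other hand, $p(\xi,x_k)\le\xi(k)$. Almost surely, for each $n$ there is a $k$ with $\xi_i(k)=-1$ for all $i\le n$. Then $F_n(x_k)=0$, and so $v_n\le\lambda$. For large $M$ this contradicts (c). $\square$

For independent samples, Lemma 3.2 and Hoeffding's inequality give more. Under (a), the probability that $v_n<v-\varepsilon$ decays exponentially in $n$ for each $\varepsilon>0$, with no further moment assumption.

Both restrictions on the values of $f$ matter, even on the line with $g=0$. Convergence fails for $f(\xi,x)=\xi x$ with $\xi$ standard normal. With the same $\xi$, it also fails for $f(\xi,x)=I(x,[\xi,\infty))$.

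## 4. The strong law and the affine topology

The exceptional null set in Theorem 3.3 depends on $g$. Convergence in $\tau_A$ requires a single null set for all linear perturbations of $g$, and this turns out to be a real restriction. Recall that a bounded subset $C$ of the separable space $X$ is an *Asplund set* if $X'$ is separable for the seminorm $\|y\|_C=\sup_{x\in C}|\langle y,x\rangle|$. A diagonal argument and Lemma 2.1 show that Asplund sets are $\ell_1$-free.

Let $\Delta=\{0,1\}^{\mathbb N}$. For a finite binary string $s$, let $|s|$ be its length, and let $[s]$ be the set of points of $\Delta$ that begin with $s$. Strings of equal length are ordered lexicographically. We use Milliken's theorem [10] for strong subtrees of height two.

**Theorem.** *Let the pairs $r<s$ of binary strings of equal length be colored with finitely many colors. Then there is a map $\varphi$ of strings to strings such that $\varphi(si)$ begins with $\varphi(s)i$ for $i=0,1$, strings of equal length have images of equal length, and all pairs $\varphi(r)<\varphi(s)$ with $|r|=|s|$ have the same color.*

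If $C$ is not an Asplund set, Stegall's construction [15] gives vectors in $C-C$ that peak on prescribed parts of a Cantor set of functionals. This is not enough for us, since $g$ may be infinite off $C$. We use Milliken's theorem to make two halves of the Cantor set alike, and then subtract one half from the other.

**Lemma 4.1.** *Let $C$ be a bounded convex subset of $X$ that is not an Asplund set. There exist $\delta>0$, a weak\* continuous map $t\to y_t$ from $\Delta$ into $2B'$, and points $x_s\in C$ such that*
$$\langle y_t-y_u,x_s\rangle\ge\delta\quad\text{whenever }t\in[s]\text{ and }u\notin[s].$$

*Proof.* Let $q(y)=\sup\{\langle y,z\rangle:z\in C-C\}$. For $x_0\in C$ we have $\|y\|_C\le q(y)+|\langle y,x_0\rangle|$, so $X'$ is not $q$-separable. By transfinite induction and passage to an uncountable subfamily, there are $\varepsilon>0$ and $e_\alpha\in B'$ $(\alpha<\omega_1)$ such that each $e_\alpha$ has $q$-distance greater than $20\varepsilon$ from the span of its predecessors.

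Some linear functional dominated by $q$ vanishes on that span and exceeds $20\varepsilon$ at $e_\alpha$. On any finite subset of $X'$, such a functional can be approximated by elements of $C-C$. Hence:

$(*)$ given $\alpha$ and finitely many $\beta<\alpha$, some $z\in C-C$ satisfies $\langle e_\alpha,z\rangle>20\varepsilon$ and $|\langle e_\beta,z\rangle|<\varepsilon$ for these $\beta$.

After discarding countably many indices, we may assume that each open subset of $B'$ containing one $e_\alpha$ contains uncountably many. Call such open sets *large*. We construct large sets $U_s$, points $a_s\in C$, and vectors $z_s\in a_s-C$ so that, whenever $|r|=|s|\ge1$,

(I) $\langle\cdot,z_s\rangle>20\varepsilon$ on $U_s$, while $|\langle\cdot,z_s\rangle|<\varepsilon$ on $U_r$ if $r\ne s$;

(II) $\langle\cdot,a_s\rangle$ varies by less than $\varepsilon$ on $U_r$.

Fix a metric for $B'$, and start with $U_\varnothing=B'$. At level $n$, provisionally give each string the set of its parent, and treat the strings $s$ of length $n$ in turn. For the current $s$, choose $e_{\alpha(r)}\in U_r$ for all $r$ of length $n$, with $\alpha(s)$ larger than the other indices. Obtain $z_s$ from $(*)$, and choose $a_s\in C$ with $a_s-z_s\in C$. Then replace each $U_r$ by an open neighborhood of $e_{\alpha(r)}$ of diameter less than $2^{-n}$, with closure in the old $U_r$, on which (I) and (II) hold for this $s$. This completes the construction.

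Pick $w(s)\in U_s$. Partition a bounded interval containing all $\langle w,x\rangle$, for $w\in B'$ and $x\in C$, into finitely many intervals of length at most $\varepsilon$. Color the pair $r<s$ by the four intervals containing
$$\langle w(r),a_s\rangle,\quad\langle w(s),a_r\rangle,\quad\langle w(r),a_r\rangle,\quad\langle w(s),a_s\rangle.$$
Apply Milliken's theorem, and relabel the objects indexed by $\varphi(s)$ with the index $s$. All the properties above persist, and now all pairs have one color. The last two intervals coincide, because $01$ is the smaller member of one pair and the larger member of another.

For $t\in\Delta$, let $w_t$ be the unique point common to the sets $U_s$ with $t\in[s]$. The map $t\to w_t$ is continuous. By (II), there are numbers $\gamma_-,\gamma_0,\gamma_+$ with the following property. For $|s|\ge1$, the value $\langle w_u,a_s\rangle$ is within $2\varepsilon$ of $\gamma_-$, $\gamma_0$ or $\gamma_+$, according as the first $|s|$ digits of $u$ precede, equal or follow $s$.

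Put
$$y_t=w_{0t}-w_{1t},\qquad x_s=\tfrac12a_{0s}+\tfrac12(a_{1s}-z_{1s})\in C.$$
For each $u\in\Delta$,
$$\begin{aligned}2\langle y_u,x_s\rangle={}&\big[\langle w_{0u},a_{0s}\rangle-\langle w_{1u},a_{1s}\rangle\big]+\big[\langle w_{0u},a_{1s}\rangle-\langle w_{1u},a_{0s}\rangle\big]\\&-\langle w_{0u},z_{1s}\rangle+\langle w_{1u},z_{1s}\rangle.\end{aligned}$$
The first bracket is within $4\varepsilon$ of $0$, the second is within $4\varepsilon$ of $\gamma_--\gamma_+$, and the third term is within $\varepsilon$ of $0$. The last term exceeds $20\varepsilon$ if $u\in[s]$, and is less than $\varepsilon$ otherwise. So for $t\in[s]$ and $u\notin[s]$ we have $2\langle y_t-y_u,x_s\rangle\ge19\varepsilon-18\varepsilon$. Take $\delta=\varepsilon/2$. $\square$

**Theorem 4.2.** *Let $X$ be a separable Banach space, and let $g\in\Gamma(X)$ be bounded below. The following are equivalent:*

(a) *$\operatorname{dom}g^*$ is norm open, and the sublevel sets of $g$ are Asplund sets;*

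(b) *for each convex integrand and each sample, $F+g=\tau_A\text{-}\lim(F_n+g)$ almost surely;*

(c) *the conclusion of (b) holds for each Lipschitz convex integrand and each independent sample.*

*Proof.* We may assume that $\inf g=0$. For $\lambda>0$, write $C_\lambda=\{g\le\lambda\}$.

(a) $\Rightarrow$ (b). We must verify condition (ii) of §2. Choose a countable set $Y\subset X'$ that is dense for each seminorm $\|\cdot\|_{C_m}$, $m\in\mathbb N$. Apply Theorem 3.3 to the functions $I(\cdot,C_m)-y$ and $g+I(\cdot,C_m)-y$, for $y\in Y$. Off a single null set,
$$\inf_{C_m}(F_n+\theta g-y)\to\inf_{C_m}(F+\theta g-y)\qquad(m\in\mathbb N,\ \theta=0,1)\tag{4}$$
for all $y\in Y$. Both infima are $1$-Lipschitz in $y$ for $\|\cdot\|_{C_m}$, so (4) then holds for all $y\in X'$.

Fix such a sample path, and fix $y$ for which $\mu=\inf(F+g-y)$ is finite. The sandwich theorem gives a continuous affine $a\le F-y$ with $a+g$ bounded below. Since $\operatorname{dom}g^*$ is open, $a+(1-\eta)g$ is bounded below for some $\eta\in(0,1)$. For $\lambda>0$, put
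$$\psi(\lambda)=\lambda+\inf_{C_\lambda}(F-y),\qquad\psi_n(\lambda)=\lambda+\inf_{C_\lambda}(F_n-y).$$
These functions are finite and convex. Moreover $\psi\ge\mu$, and $\psi(\lambda)-\eta\lambda$ is bounded below.

Choose an integer $m>1$ with $\psi(m)>\psi(1)$. By (4), $\psi_n(m)>\psi_n(1)$ for large $n$, so $\psi_n$ increases on $[m,\infty)$. For such $n$ and all $x\in\operatorname{dom}g\setminus C_m$,
$$(F_n+g-y)(x)\ge\psi_n(g(x))\ge\psi_n(m),$$
and $\psi_n(m)\to\psi(m)\ge\mu$. On $C_m$ we use (4) with $\theta=1$. Together these estimates prove (ii).

(b) $\Rightarrow$ (c) is immediate.

(c) $\Rightarrow$ (a). We first claim that whenever $\lambda\ge0$ and $\lambda y\in\operatorname{dom}g^*$, there is $\lambda'>\lambda$ with $\lambda'y\in\operatorname{dom}g^*$. Let $f(\xi,x)=\xi\langle y,x\rangle^+$, where $\xi$ is $0$ or $2$ with equal probability. Then $F=y^+$, so $F+g-(1+\lambda)y$ is bounded below. Also $F_n=\theta_ny^+$, where the sample mean $\theta_n$ is almost surely less than $1$ infinitely often. By (ii), there is therefore some $\theta<1$ such that $\theta y^++g-(1+\lambda)y$ is bounded below. Put $\lambda'=1+\lambda-\theta$. Then $g-\lambda'y$ is bounded below where $y\ge0$, and is nonnegative where $y<0$. This proves the claim.

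Taking $\lambda=0$ shows that $\operatorname{dom}g^*$ is absorbing. By Baire's theorem, applied to the sublevel sets of $g^*$, it is a neighborhood of the origin. Taking $\lambda=1$ and using convexity, we see that it is open. It follows that each functional is bounded on each $C_\lambda$, so these sets are bounded.

Suppose now that some $C_\lambda$ is not an Asplund set, and apply Lemma 4.1 to it. Choose $A>0$ so that the affine functions $h_t=y_t+A$ satisfy $0\le h_t\le2A$ on $C_\lambda$. Regard $\Xi=\Delta$ as a compact group with Haar measure $P$. Let $N\subset\Delta$ be closed and nowhere dense, with $P(N)=1-\rho>0$ and $2A\rho\le\delta/2$. With $M=2(\lambda+1)/\delta$, define
$$f(\xi,x)=M\max_{u\in\xi+N}h_u(x)^+.$$
This is a Lipschitz convex integrand, continuous in $\xi$. Each $t$ belongs to $\xi+N$ with probability $1-\rho$. Hence
$$\inf\big(F+g-M(1-\rho)h_t\big)\ge0\qquad(t\in\Delta).\tag{5}$$

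Let $\langle\xi_i\rangle$ be any sequence in $\Delta$. By Baire's theorem, some $t$ lies in none of the sets $\xi_i+N$. Given $n$, choose $s$ so that $t\in[s]$ and $[s]$ misses $\xi_i+N$ for all $i\le n$. Lemma 4.1 gives $F_n(x_s)\le M(h_t(x_s)-\delta)$. Consequently
$$\big(F_n+g-M(1-\rho)h_t\big)(x_s)\le M(2A\rho-\delta)+\lambda\le-1.$$
In view of (5), condition (ii) fails for $y=M(1-\rho)y_t$. This contradicts (c). $\square$

Adding a continuous linear functional is a homeomorphism for $\tau_A$, and makes any given member of $\Gamma(X)$ bounded below if the functional is suitably chosen. So Theorem 4.2 decides the question for every $g\in\Gamma(X)$. When (a) holds, [3, Theorem 3.3] shows that, off a single null set,
$$\inf(F_n+g+h)\to\inf(F+g+h)$$
for all continuous real convex functions $h$ at once.

**Example.** The James tree space [7] is separable, contains no copy of $\ell_1$, and has a nonseparable dual. Let $g=\|\cdot\|^2$ on this space. By Theorem 3.3, for each convex integrand and each fixed $y$, we have $\inf(F_n+g-y)\to\inf(F+g-y)$ almost surely. For the integrand just constructed, however, every sample path admits a $y$ for which this convergence fails along all subsequences.

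## 5. The strong law and minimizing sequences

Call $\langle x_n\rangle$ *empirically minimizing* if $(F_n+g)(x_n)-v_n\to0$. Such a sequence need not be minimizing for $F+g$, even when the conditions of Theorem 4.2 hold. For coercive $g$, the deciding property is the following:

(K) for each $y\in X'$, each bounded minimizing sequence for $g-y$ has a norm convergent subsequence.

We use a version of James's theorem due to Orihuela and Ruiz Galán [12]: if $G\in\Gamma(X)$ satisfies $G(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and $G-y$ attains its infimum for every $y\in X'$, then the sublevel sets of $G$ are weakly compact.

**Lemma 5.1.** *If $g\in\Gamma(X)$ is coercive and satisfies* (K)*, then its sublevel sets are weakly compact.*

*Proof.* We may assume that $g\ge1$. A coercive convex function grows at least linearly, so it suffices to show that $g^2-y$ attains its infimum $\mu$ for each $y\in X'$.

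The function $\chi(\tau)=\inf\{-\langle y,x\rangle:g(x)\le\tau\}$ is proper and convex on the line, and $\inf_\tau(\tau^2+\chi(\tau))=\mu$. By the sandwich theorem there is $\lambda$ with $\mu-\chi(\tau)\le\lambda\tau-\lambda^2/4$ for all $\tau$. Thus on $\operatorname{dom}g$,
$$g^2-y=(g-\lambda/2)^2+(\lambda g-y-\lambda^2/4),$$
where the second summand is at least $\mu$.

Along a minimizing sequence for $g^2-y$, it follows that $g\to\lambda/2$. Hence $\lambda\ge2$, and the sequence is a bounded minimizing sequence for $g-y/\lambda$. By (K) it has a norm cluster point, which minimizes $g^2-y$. $\square$

**Theorem 5.2.** *Let $X$ be a separable Banach space, and let $g\in\Gamma(X)$ be coercive. The following are equivalent:*

(a) *$g$ satisfies* (K)*;*

(b) *for each convex integrand and each sample, almost surely every empirically minimizing sequence is relatively norm compact and is minimizing for $F+g$;*

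(c) *for each Lipschitz convex integrand and each independent sample, almost surely every empirically minimizing sequence is minimizing for $F+g$.*

*Proof.* (a) $\Rightarrow$ (b). The $k$-Lipschitz integrands $\inf_z(f(\xi,z)+k\|x-z\|)$ increase to $f$. Apply the ergodic theorem to them on a countable dense set, and then use monotone convergence. This gives the standard fact that, almost surely,
$$\liminf_jF_{n_j}(z_j)\ge F(z)\quad\text{whenever }z_j\to z\text{ and }n_j\to\infty.\tag{6}$$
By Lemma 5.1, the sublevel sets of $g$ are $\ell_1$-free. We may thus fix a sample path on which $v_n\to v$ and both (3) and (6) hold.

Let $\langle x_n\rangle$ be empirically minimizing. It is bounded because $g$ is coercive, and (3) gives $\Phi(x_n)\to v$. The continuous affine function $a(x)=\int\ell(\cdot,x)\,dP$ satisfies $v\le a+g\le\Phi$. So $\langle x_n\rangle$ is minimizing for $a+g$, and is relatively compact by (K).

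Suppose that a subsequence converges to $x$. Lower semicontinuity gives $a(x)+g(x)=v$, so $g(x_n)\to g(x)$ along the subsequence. By (6), $F(x)+g(x)\le v$. Since $F$ is continuous, $(F+g)(x_n)\to v$ along the subsequence. Relative compactness gives the same limit for the whole sequence.

(b) $\Rightarrow$ (c) is immediate.

(c) $\Rightarrow$ (a). We adapt the coin tossing example of [14]. Let $\langle x_k\rangle$ be a bounded minimizing sequence for $g-y$ with no norm convergent subsequence. After passing to a subsequence, we may assume that $\langle x_k-x\rangle$ is basic and bounded away from zero for some $x$ [1, §1.5]. Here $x$ is a weak subsequential limit if there is one, and is $0$ otherwise. The coefficient functionals are uniformly bounded. Hence there is $\delta>0$ such that each $x_k$ has distance at least $\delta$ from the convex hull of the other terms.

Let $A=\sup_k\langle y,x_k\rangle$. On $\Xi=\{0,1\}^{\mathbb N}$, with the fair product measure, define
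$$f(\xi,z)=(A-\langle y,z\rangle)^++\operatorname{dist}\big(z,\operatorname{conv}\{x_k:k\text{ is odd or }\xi(k)=1\}\big).$$
Both $F+g$ and $F_n+g$ majorize $A+g-y$. Evaluating along the odd terms shows that $v=v_n=A+\inf(g-y)$.

Almost surely, for each $n$ there is an even $k(n)\ge n$ with $\xi_i(k(n))=1$ for all $i\le n$. Then $\langle x_{k(n)}\rangle$ is empirically minimizing. But $(F+g)(x_k)\ge v+\delta/2$ for every even $k$, so (c) fails. $\square$

For $g=I(\cdot,C)$ with $C$ nonempty, closed, bounded and convex, Theorems 3.3, 4.2 and 5.2 require respectively that $C$ be $\ell_1$-free, an Asplund set, and norm compact.

For $g=\|\cdot\|^2$, property (K) forces reflexivity, by Lemma 5.1. It also forces the Kadec–Klee property: if $x_k\to x$ weakly and $\|x_k\|\to\|x\|$, then $\langle x_k\rangle$ is minimizing for $g-y$ whenever $y\in\partial g(x)$, and so converges in norm. Conversely, in a reflexive space each minimizing sequence for $g-y$ has a subsequence that converges weakly to a minimizer, with convergence of the norms. The Kadec–Klee property then gives (K).
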